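\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Robot-Guided Crowd Evacuation: A Short Proof That Closed-Loop Solutions Are Ultimately Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few robots carrying signs can steer a large crowd by reacting to its density and velocity.
Zheng et al.\ designed an adaptive controller for this task, and their main theorem states that its errors are uniformly ultimately bounded.
We give a simpler proof, consisting of one energy balance and one pointwise inequality.
Like the original argument, it concerns regular solutions along which the controller is defined, with a bounded disturbance and a density gain bounded away from zero.
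It needs no estimate of the neural approximation error, no time derivative of the disturbance or of the ideal weights, and no positive lower bound on a density.
It also replaces a Poincar\'e step of the original proof that is invalid for general targets.
If the disturbance vanishes, the same argument gives convergence of these solutions, at an exponential rate when the target is bounded away from zero.
An example shows that coverage of the environment cannot substitute for the controller being defined.
\end{abstract}

\section{Introduction}
In an evacuation, the people who need guidance may far outnumber the robots that can give it.
It is then natural to describe each person by social forces \cite{helbing} and the whole crowd by their hydrodynamic limit \cite{carrillo}.
Zheng, Yuan, Nayyar, Wagner, Zhu, and Lin \cite{source} used such a two-scale model to design robot controllers by backstepping \cite{krstic}, with a neural network to compensate for an unknown force $G$.
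Their main result \cite[Theorem~1]{source} is that the errors in density, velocity, navigation force, and network weights are uniformly ultimately bounded.
Theirs is the only earlier proof of it that we know.

Density feedback is easiest to analyze when the commanded velocity is divided by the density $\rho$, because the error $\tilde\rho=\rho-\rho_*$ from the target $\rho_*$ then obeys a linear diffusion equation.
This is done in \cite{swarm} and in the conference precursor \cite{conference} of \cite{source}.
Emerick et al.\ \cite{emerick} give conditions that keep $\rho$ positive under such a law.
The controller of \cite{source} does not divide by $\rho$, and the dissipation it produces is
\begin{align}\label{eq:D}
D=\int_\Omega\rho\,|\nabla\tilde\rho|^2dx .
\end{align}
The proof in \cite{source} bounds $D$ below by a positive multiple of $\int_\Omega\tilde\rho^2dx$, which is impossible for general targets (Section~\ref{sec:examples}).
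Degenerate weights of this kind are familiar elsewhere.
Grillo et al.\ \cite{grillo} derive decay for porous medium equations from Poincar\'e inequalities.
Chizat et al.\ \cite{chizat} obtain exponential weak convergence for a related nonlocal flow with a positive lower bound on the target alone.

The adaptive law of \cite{source} contains a leakage term, known as $\sigma$-modification \cite{ioannou}.
Its analysis there is based on the weight error, so the residual of the network, the ideal weights, and their time derivative all enter the Lyapunov estimate.
Adaptive laws can also be studied through passivity, as Commuri and Lewis \cite{commuri} do for neural controllers.

In this paper, we take the passivity viewpoint and put the weight \emph{estimate} into the energy.
The network then cancels from the energy balance, however well or badly it approximates $G$, and no approximation analysis is needed.
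The remaining cancellations are those built into the design of \cite{source}.
For the density, we apply the ordinary Poincar\'e inequality to $(\tilde\rho-\delta)_+$, which is nonzero only where $\rho>\delta$.
Truncation is a classical device \cite{gilbarg}, and the quadratic with which we combine it comes from the variance bound of Bhatia and Davis \cite{bhatia}.
The outcome resembles a weak Poincar\'e inequality in the sense of R\"ockner and Wang \cite{rockner}.

Our stability results concern regular solutions along which the controller is defined, with a density gain bounded away from zero.
The proof in \cite{source} uses these same conditions.
The contributions are:
(1) a short proof of \cite[Theorem~1]{source} that asks only boundedness of $G$;
(2) convergence when $G$ vanishes, exponential if $\inf\rho_*>0$;
(3) an example showing that, contrary to a claim in \cite{source}, coverage of the environment does not ensure that the controller is defined.
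The secondary result \cite[Theorem~2]{source} asserts an exponential rate without assuming $\inf\rho_*>0$, and we do not prove that rate in this generality.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:control} recalls the controllers and contains the proofs.
Section~\ref{sec:examples} gives two examples, on which the proofs do not depend, and Section~\ref{sec:conclusion} concludes.

\section{Modeling of humans and robots}\label{sec:model}
The model is that of \cite{source}.
The environment is a bounded convex domain $\Omega\subset\mathbb R^2$ of area $|\Omega|$.
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for Euclidean norms.

\subsection{Microscopic modeling}
Robot $i\in\{1,\dots,n\}$ stands at $r_i$ and displays an arrow at angle $\theta_i$. Its inputs $\tau_i,\eta_i$ act through
\begin{align}\label{eq:robot}
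\ddot r_i=\tau_i,\qquad \dot\theta_i=\eta_i .
\end{align}
A person at $x$ feels three forces: a pairwise interaction with potential $U(\xi)=C_re^{-|\xi|/\sigma_r}-C_ae^{-|\xi|/\sigma_a}$, where all four constants are positive; an unknown force $G(x,t)$; and the navigation force
\begin{align}\label{eq:F}
F(x,t)=\sum_{i=1}^nK(x-r_i,\theta_i).
\end{align}
Here $K(\xi,\theta)=\bar K(\xi)[\cos\theta~\sin\theta]^T$, and $\bar K\ge0$ is a compactly supported $C^1$ kernel.
Let $F^i_\xi$ and $F^i_\theta$ be the partial derivatives of $K$ at $(x-r_i,\theta_i)$. The chain rule gives
\begin{align}\label{eq:dF}
\partial_tF=\sum_{i=1}^n\big(-F^i_\xi\dot r_i+F^i_\theta\eta_i\big).
\end{align}
The robots \emph{cover} $\Omega$ if each $x\in\Omega$ has $\bar K(x-r_i)>0$ for some $i$.

\subsection{Macroscopic modeling}
The crowd has a probability density $\rho(x,t)$ and a velocity field $u(x,t)$. With $\boldsymbol n$ the unit normal to $\partial\Omega$, they satisfy
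\begin{align}
\partial_t\rho&=-\nabla\cdot(\rho u),\qquad \rho u\cdot\boldsymbol n=0\text{ on }\partial\Omega,\label{eq:rho}\\
\partial_tu&=-(u\cdot\nabla)u-\nabla U*\rho+G+F.\label{eq:u}
\end{align}
The target is a probability density $\rho_*\in H^1(\Omega)$ with $\rho_*\le M$ for a constant $M$.
(Remark~\ref{rem:unbounded} treats unbounded targets.)
Both $\rho$ and $\rho_*$ may vanish on parts of $\Omega$.

\begin{problem}[Closed-loop stability]
Bound the long-time errors of \eqref{eq:robot}--\eqref{eq:u} under the controllers of \cite{source}, independently of the initial state.
\end{problem}

\section{Control design and stability}\label{sec:control}
The first two subsections restate the controllers of \cite{source} in shorter notation.

\subsection{Position controllers}
The robots spread out under the law
\begin{align}\label{eq:tau}
\begin{split}
\tau_i&=(f_i-\nu\dot r_i)/m_i,\\
f_i&=-\nabla_{r_i}\Big(\sum_{k\ne i}\frac{k_r}{|r_i-r_k|}+\sum_{l\in\mathcal O_i}\frac{k_o}{|r_i-s_l|}\Big),
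\end{split}
\end{align}
where $\nu,m_i,k_r,k_o>0$ and the points $s_l$, $l\in\mathcal O_i$, are the obstacles visible to robot $i$.
The form of this law plays no role in the stability proofs.

\subsection{Direction controllers}
\subsubsection{Density feedback}
With $\tilde\rho=\rho-\rho_*$, the desired velocity and the velocity error are
\begin{align}\label{eq:ud}
u_d=-k_\rho\nabla\tilde\rho,\qquad \tilde u=u-u_d .
\end{align}
The gain $k_\rho(x,t)$ satisfies $\bar k_\rho:=\inf k_\rho>0$.
The bounds in \cite{source}, which divide by $\bar k_\rho$, require this as well.

\subsubsection{Adaptive control}
Let $\phi(x)\in\mathbb R^{2m\times2}$ be a matrix of smooth bounded basis functions, let $\Gamma$ be symmetric positive definite, and let $k_u,k_w>0$.
The desired force and the weight estimate $\hat w(t)\in\mathbb R^{2m}$ are given by
\begin{align}
\begin{split}\label{eq:Fd}
F_d&=-k_u\tilde u-\rho\nabla\tilde\rho+(u\cdot\nabla)u\\
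&\quad+\nabla U*\rho-\phi^T\hat w+\partial_tu_d,
\end{split}\\
\dot{\hat w}&=\Gamma\Big(\int_\Omega\phi\tilde u\,dx-k_w\hat w\Big).\label{eq:w}
\end{align}
The corresponding errors are $\tilde F=F-F_d$ and $\tilde w=\hat w-w$, where $w(t)$ is the vector of ideal weights.
We give ``ideal'' its usual meaning: $\phi^Tw(t)$ is a best approximation of $G(\cdot,t)$ by such fields, in $L^2$ or in $L^\infty$, and $w(t)$ is the shortest vector representing it.
Any other choice of $w$ with a fixed bound would serve equally well below.

\subsubsection{Robot control}
Put
\begin{align*}
b_i=\ip{\tilde F}{F^i_\theta},\qquad
A=\Big\langle\tilde F,\ \tilde u-\partial_tF_d-\sum_{j=1}^nF^j_\xi\dot r_j\Big\rangle .
\end{align*}
The design selects numbers $\beta_i(t)\ge0$ with
\begin{align}\label{eq:beta}
\beta_i>0\iff b_i\ne0,\qquad \sum_{i=1}^n\beta_i=1,
\end{align}
and, for a constant $k_\eta>0$, sets
\begin{align}\label{eq:eta}
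\eta_i=\begin{cases}
-\big(\beta_iA+k_\eta\|\tilde F\|^2\big)/b_i,& b_i\ne0,\\
0,& b_i=0 .
\end{cases}
\end{align}
We write $n'$ for the number of nonzero $b_i$. By \eqref{eq:beta}, $n'\ge1$.

\subsection{Stability analysis}
A \emph{closed-loop solution} on $[T,\infty)$ is a trajectory that satisfies \eqref{eq:robot}--\eqref{eq:eta} for almost every $t\ge T$ and is regular in the following sense:
$\rho$ and $u$ are $C^1$ on $\bar\Omega\times[T,\infty)$, while $r_i,\dot r_i,\theta_i,\hat w$ and the $L^2$-valued maps $u_d,F_d$ are locally absolutely continuous in $t$.
As in \cite{source}, we estimate solutions and do not address their existence.

Condition \eqref{eq:beta} is part of the definition of the controller.
It is imposed for all $t$ in \cite[(23)]{source}, and the proof there uses it for all $t>T$.
That paper also assumes coverage for $t>T$, but uses this only to assert that \eqref{eq:beta} can be met.
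Proposition~\ref{prop:coverage} shows that the assertion is false, and that boundedness can fail if \eqref{eq:beta} is waived.
Once \eqref{eq:beta} holds, coverage is not needed.
We also omit the bound on $\partial_tG$ assumed in \cite{source}, which leaves the following.

\begin{assumption}\label{as:G}
There is $C_1\ge0$ such that $\|G(\cdot,t)\|_{L^\infty(\Omega)}\le C_1$ for $t\ge T$.
\end{assumption}

Let $z=(\|\tilde\rho\|,\|\tilde u\|,\|\tilde F\|,|\tilde w|)$.
We call $z$ \emph{uniformly ultimately bounded} if there is $R_\infty$, and for each $R$ a time $t_R$, such that $|z(t_0)|\le R$ implies $|z(t)|\le R_\infty$ for $t\ge t_0+t_R$.
Neither $R_\infty$ nor $t_R$ may depend on the solution or on $t_0\ge T$.

We use two textbook facts about $g\in H^1(\Omega)$ \cite[Ch.~7]{gilbarg}.
The function $g_+=\max\{g,0\}$ lies in $H^1(\Omega)$ and has gradient $\mathbf 1_{\{g>0\}}\nabla g$.
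Also, if $\bar g$ is the mean of $g$, the Poincar\'e inequality
\begin{align}\label{eq:poincare}
C_*\|g-\bar g\|^2\le\|\nabla g\|^2
\end{align}
holds with a constant $C_*>0$ depending only on $\Omega$.
Our energy is
\begin{align*}
E=\|\tilde\rho\|^2+\|\tilde u\|^2+\|\tilde F\|^2+\hat w^T\Gamma^{-1}\hat w .
\end{align*}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:G}, the errors $(\|\tilde\rho\|,\|\tilde u\|,\|\tilde F\|,|\tilde w|)$ of closed-loop solutions on $[T,\infty)$ are uniformly ultimately bounded.
Moreover, for every $\delta>0$ and $t\ge t_0\ge T$,
\begin{align}\label{eq:bound}
E(t)\le e^{-c(t-t_0)}E(t_0)+|\Omega|\Big(2\delta M+\frac{C_1^2}{c\,k_u}\Big),
\end{align}
where $c=\min\{2\bar k_\rho\kappa,\,k_u,\,2k_\eta,\,2k_w\lambda_{\min}(\Gamma)\}$ and $\kappa=C_*\delta^3/(M+\delta)^2$.
\end{theorem}

\begin{proof}
First, we differentiate $E$. For almost every $t$,
\begin{align*}
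\ip{\tilde\rho}{\partial_t\tilde\rho}&=-\textstyle\int_\Omega k_\rho\rho|\nabla\tilde\rho|^2dx+\ip{\tilde u}{\rho\nabla\tilde\rho},\\
\hat w^T\Gamma^{-1}\dot{\hat w}&=-k_w|\hat w|^2+\ip{\tilde u}{\phi^T\hat w},\\
\ip{\tilde F}{\partial_t\tilde F}&=-n'k_\eta\|\tilde F\|^2-\ip{\tilde u}{\tilde F},\\
\ip{\tilde u}{\partial_t\tilde u}&=-k_u\|\tilde u\|^2+\ip{\tilde u}{G-\rho\nabla\tilde\rho-\phi^T\hat w+\tilde F}.
\end{align*}
The first line is \eqref{eq:rho} integrated by parts, with $u=\tilde u-k_\rho\nabla\tilde\rho$.
The second is \eqref{eq:w}.
For the third, \eqref{eq:dF} gives $\ip{\tilde F}{\partial_t\tilde F+\tilde u}=A+\sum_ib_i\eta_i$, which equals $-n'k_\eta\|\tilde F\|^2$ by \eqref{eq:beta} and \eqref{eq:eta}.
The fourth is \eqref{eq:u} with $F=F_d+\tilde F$.
When the lines are added, all cross terms cancel except $\ip{\tilde u}{G}$.
Since $2\ip{\tilde u}{G}\le k_u\|\tilde u\|^2+\|G\|^2/k_u$, we get, with $D$ from \eqref{eq:D},
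\begin{align}\label{eq:energy}
\begin{split}
\dot E\le{}&-2\bar k_\rho D-k_u\|\tilde u\|^2-2k_\eta\|\tilde F\|^2\\
&-2k_w|\hat w|^2+C_1^2|\Omega|/k_u .
\end{split}
\end{align}

Next, we bound $D$ from below. Let $g=(\tilde\rho-\delta)_+$.
Where $g>0$ we have $\rho\ge\tilde\rho>\delta$, so $\delta\|\nabla g\|^2\le D$.
Using also $\tilde\rho+M\ge0$, we have pointwise
\begin{align}\label{eq:pointwise}
(\tilde\rho+M)(\tilde\rho-\delta)\le(\tilde\rho+M)g\le(1+M/\delta)\,\tilde\rho g .
\end{align}
Integrate, recall that $\int_\Omega\tilde\rho\,dx=0$, and apply \eqref{eq:poincare}:
\begin{align*}
\|\tilde\rho\|^2-\delta M|\Omega|&\le(1+M/\delta)\ip{\tilde\rho}{g-\bar g}\\
&\le\|\tilde\rho\|\sqrt{D/\kappa}\le\tfrac12\|\tilde\rho\|^2+\tfrac12D/\kappa .
\end{align*}
Hence $2\bar k_\rho D\ge cD/\kappa\ge c(\|\tilde\rho\|^2-2\delta M|\Omega|)$, and \eqref{eq:energy} yields
\begin{align*}
\dot E\le-cE+|\Omega|\big(2c\delta M+C_1^2/k_u\big).
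\end{align*}
Multiplying by $e^{ct}$ and integrating proves \eqref{eq:bound}.

Finally, we pass from $\hat w$ to $\tilde w$.
A best approximation of $G$ is at least as close to $G$ as $0$ is, so its norm is at most twice that of $G$.
The linear map $w\mapsto\phi^Tw$ is injective on the orthogonal complement of its kernel in $\mathbb R^{2m}$, where $w(t)$ lies.
Thus $|\tilde w-\hat w|=|w|\le C_\phi C_1$, with $C_\phi$ depending only on $\phi$ and $\Omega$.
It follows that $E\le C(|z|^2+C_1^2)$ and $|z|^2\le C(E+C_1^2)$ for some $C=C(\Gamma,C_\phi)$.
Together with \eqref{eq:bound} for $\delta=1$, these inequalities show that $z$ is uniformly ultimately bounded.
\end{proof}

\begin{remark}
The constant term in \eqref{eq:bound} becomes arbitrarily small if one takes first $\delta$ small and then $k_u$ large, because $c$ is nondecreasing in $k_u$.
In this sense the density of a closed-loop solution ends in a small neighborhood of the target.
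The estimate is the same for every $\phi$, so it does not measure the benefit of a good network.
\end{remark}

\begin{remark}\label{rem:unbounded}
The bound $M$ serves only to make that term small.
For any probability density $\rho_*\in H^1(\Omega)$, one may replace \eqref{eq:pointwise} by $\tilde\rho^2\le\tilde\rho g+\delta\rho+\rho_*^2$, which is checked separately for $\tilde\rho\ge0$ and $\tilde\rho<0$.
The same integration gives $D\ge C_*\delta(\|\tilde\rho\|^2-2\delta-2\|\rho_*\|^2)$, and uniform ultimate boundedness follows as before.
\end{remark}

We turn to the case in which the disturbance disappears.
Following \cite{source}, we then switch off the adaptation.

\begin{assumption}\label{as:G0}
$G(\cdot,t)=0$ for $t\ge T$.
\end{assumption}

\begin{theorem}\label{thm:convergence}
Replace \eqref{eq:w} by $\hat w\equiv0$, and let $\rho_*\le M$.
Under Assumption~\ref{as:G0}, every closed-loop solution on $[T,\infty)$ satisfies $(\|\tilde\rho\|,\|\tilde u\|,\|\tilde F\|)\to0$.
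If also $\rho_*\ge a$ for a constant $a>0$, the convergence is exponential.
\end{theorem}

\begin{proof}
The identity for $\hat w$ in the preceding proof now reads $0=0$, so \eqref{eq:energy} and \eqref{eq:bound} hold with $C_1=0$.
Thus $\limsup_{t\to\infty}E\le2\delta M|\Omega|$ for every $\delta>0$, and $E\to0$.

If $\rho_*\ge a$, take $g=\max\{\tilde\rho,-a/2\}$.
Where $\tilde\rho>-a/2$ we have $\rho>a/2$, so $\|\nabla g\|^2\le2D/a$.
Since $\tilde\rho\ge-M$ and $M\ge a$, we have $\tilde\rho^2\le(2M/a)\tilde\rho g$ pointwise. Therefore
\begin{align*}
\|\tilde\rho\|^2\le\frac{2M}{a}\ip{\tilde\rho}{g-\bar g}\le\frac{2M}{a}\|\tilde\rho\|\sqrt{\frac{2D}{aC_*}} .
\end{align*}
This says that $D\ge\kappa_0\|\tilde\rho\|^2$ with $\kappa_0=C_*a^3/(8M^2)$.
By \eqref{eq:energy}, $\dot E\le-\min\{2\bar k_\rho\kappa_0,k_u,2k_\eta\}E$.
\end{proof}

The exponential case includes Gaussian targets normalized on $\Omega$, the shape simulated in \cite{source}.
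It also includes every solution whose density stays above a positive constant, since the limit $\rho_*$ inherits that bound.

\section{Examples}\label{sec:examples}
The following examples explain the two places where we do not rely on claims made in \cite{source}.

\textit{The dissipation does not dominate the density error.}
Suppose that $\rho_*$ is smooth and vanishes on an open disk in $\Omega$, and let $\psi$ be a smooth probability density supported in that disk.
For $h>0$ put
\begin{align*}
\mu_h=\int_\Omega\min\{\rho_*,h\}\,dx,\qquad \rho=(\rho_*-h)_++\mu_h\psi .
\end{align*}
Then $\rho\in H^1(\Omega)$ is a probability density.
At each point outside the disk, either $\rho=0$ or $\tilde\rho$ is locally equal to $-h$.
Hence $D=\mu_h^3\int_\Omega\psi|\nabla\psi|^2dx$, whereas $\|\tilde\rho\|^2\ge\mu_h^2\|\psi\|^2$.
Since $0<\mu_h\le h|\Omega|$, the ratio $D/\|\tilde\rho\|^2$ tends to $0$ with $h$.
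So the inequality $D\ge C_*\|\tilde\rho\|^2$ used in \cite[(18)]{source} fails for such a target, whatever the positive constant.

\textit{Coverage does not make the controller well defined.}
Condition \eqref{eq:beta} fails whenever $\tilde F$ is orthogonal to the $n$ fields $F^i_\theta$, and symmetry can make this persist.

\begin{proposition}\label{prop:coverage}
There is a smooth trajectory of \eqref{eq:robot}--\eqref{eq:w} on $[0,\infty)$, with $G$ and $\partial_tG$ bounded and $\Omega$ always covered, along which every $b_i$ and every $\eta_i$ is identically zero and $\|\tilde\rho\|\to\infty$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the unit disk without obstacles, $\rho_*=1/\pi$, $k_\rho=1$, and $\phi$ the $2\times2$ identity matrix.
Take one robot with $r_1\equiv0$ and $\theta_1\equiv0$, and a smooth radially decreasing kernel $\bar K$ that is positive on $\bar\Omega$.
Then $\Omega$ is covered, \eqref{eq:robot} and \eqref{eq:tau} hold with $\tau_1=0$ and $\eta_1=0$, and $F=[\bar K~0]^T$, $F^1_\theta=[0~\bar K]^T$.
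Choose a smooth even probability density $\psi$ supported in $\{|x|\le1/2\}$, and set
\begin{align*}
\rho&=e^{2t}\psi(e^tx),& u&=-x,\\
G&=x+\nabla U*\rho-F,& \hat w&=0 .
\end{align*}
Equations \eqref{eq:rho} and \eqref{eq:u} hold because $\partial_t\rho=\nabla\cdot(x\rho)$, $\rho=0$ near $\partial\Omega$, and $(u\cdot\nabla)u=x$.
The field $\nabla U$ is bounded and the $L^1$ norms of $\rho$ and $\partial_t\rho$ do not depend on $t$, so $G$ and $\partial_tG$ are bounded.

The fields $\tilde u$ and $F_d$ are odd in $x$.
Thus $\int_\Omega\phi\tilde u\,dx=0$, and \eqref{eq:w} holds.
The field $F^1_\theta$ is even and pointwise perpendicular to $F$, so $b_1=\ip{F}{F^1_\theta}-\ip{F_d}{F^1_\theta}=0$.
Yet $\|\tilde\rho\|^2=e^{2t}\|\psi\|^2-1/\pi\to\infty$.
\end{proof}

This trajectory meets both numbered assumptions of \cite[Theorem~1]{source} and obeys the rule $\eta_i=0$ for $b_i=0$.
It violates only the normalization $\sum_i\beta_i=1$.
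That theorem must therefore be read with \eqref{eq:beta} in force, which is the form proved in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
We proved uniform ultimate boundedness for regular closed-loop solutions of the evacuation system of \cite{source} under a bounded disturbance.
Placing the weight estimate in the energy removed the approximation analysis, and one truncation handled regions of low density.
Two questions are not settled here: which data give a solution that satisfies \eqref{eq:beta} for all time, and whether the convergence in Theorem~\ref{thm:convergence} is exponential when $\inf\rho_*=0$.

\begin{thebibliography}{99}
\bibitem{helbing} D.~Helbing and P.~Moln\'ar, ``Social force model for pedestrian dynamics,'' \emph{Phys. Rev. E}, vol.~51, pp.~4282--4286, 1995.
\bibitem{carrillo} J.~A. Carrillo and Y.-P. Choi, ``Mean-field limits: From particle descriptions to macroscopic equations,'' \emph{Arch. Ration. Mech. Anal.}, vol.~241, pp.~1529--1573, 2021.
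\bibitem{source} T.~Zheng, Z.~Yuan, M.~Nayyar, A.~R. Wagner, M.~Zhu, and H.~Lin, ``Multi-robot-guided crowd evacuation: Two-scale modeling and control,'' arXiv:2302.14752, 2023.
\bibitem{krstic} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\bibitem{swarm} T.~Zheng, Q.~Han, and H.~Lin, ``Transporting robotic swarms via mean-field feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~8, pp.~4170--4177, 2022.
\bibitem{conference} T.~Zheng, Z.~Yuan, M.~Nayyar, A.~R. Wagner, M.~Zhu, and H.~Lin, ``Multi-robot-assisted human crowd evacuation using navigation velocity fields,'' arXiv:2209.09795, 2022.
\bibitem{emerick} M.~Emerick, S.~P. Chhatoi, and B.~Bamieh, ``On distributed control of continuum swarms: Local controllers as differential operators,'' arXiv:2604.25187, 2026.
\bibitem{grillo} G.~Grillo, M.~Muratori, and M.~M. Porzio, ``Porous media equations with two weights: Smoothing and decay properties of energy solutions via Poincar\'e inequalities,'' arXiv:1204.6159, 2012.
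\bibitem{chizat} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real, ``Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies,'' arXiv:2603.01977, 2026.
\bibitem{ioannou} P.~A. Ioannou and P.~V. Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5, pp.~583--594, 1984.
\bibitem{commuri} S.~Commuri and F.~L. Lewis, ``A new methodology for the design of adaptive controllers using `state-strict passivity': Application to neural network controllers,'' \emph{Kybernetika}, vol.~33, no.~1, pp.~2--16, 1997.
\bibitem{gilbarg} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.
\bibitem{bhatia} R.~Bhatia and C.~Davis, ``A better bound on the variance,'' \emph{Amer. Math. Monthly}, vol.~107, no.~4, pp.~353--357, 2000.
\bibitem{rockner} M.~R\"ockner and F.-Y. Wang, ``Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups,'' \emph{J. Funct. Anal.}, vol.~185, pp.~564--603, 2001.
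\end{thebibliography}

\end{document}
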